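# Minimax Efficiency of Mixtures of Working Correlation Matrices for Balanced Longitudinal Data

Claude

*Autonomous unpublished manuscript*

A working correlation matrix can be enlarged to a convex mixture of $m$ prespecified correlation matrices. The asymptotic efficiency that the best such family guarantees for regression coefficients is studied, for $J$ common visit times and errors independent of the covariates. If the true correlation matrix has condition number at most $\kappa$, working independence guarantees $4\kappa/(1+\kappa)^2$. No mixture family adds more than a universal multiple of $\{\log(2m)/J\}^{1/2}$ to this guarantee. That order is attained for fixed $\kappa>1$, large $J$, and $J^7\le m\le e^J$. Within-subject estimation of $q$ coefficients is then considered, with constant variance, fixed $J\ge3$, and a contrast covariance whose condition number is at most $\kappa$. Up to a logarithmic factor, efficiency bounded away from 0 takes $\kappa^{\min(q,J-2)/2}$ components if the weights minimize the generalized variance, and $\kappa^{(J-2)/2}$ if they ignore the covariates. For one coefficient, the minimax efficiency in this setting converges as $\kappa\to\infty$ to an explicit step function of $\log m/\log\kappa$, except possibly at its jumps.

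KEY WORDS: Kantorovich inequality; Minimum generalized variance; Misspecification; Quasi-likelihood; Weighted least squares.

## 1. INTRODUCTION

The precision of weighted least squares for longitudinal data depends on a working correlation, which is seldom correct. Fan, Huang, and Li (2007, sec. 2.2) observed that it need not be correct to be useful. They suggested enlarging a given working correlation to a mixture

$$\tau_1R_1+\cdots+\tau_mR_m,\qquad \tau_l\ge0,\quad \sum_l\tau_l=1, \tag{1}$$

and fitting the weights by quasi-likelihood (QL) or by minimum generalized variance (MGV). Nonnegative weights keep the mixture nonnegative definite, and adding a component cannot increase the smallest attainable variance. They did not quantify the improvement.

Several related approaches have been developed. Qu, Lindsay, and Li (2000) expanded the inverse correlation in basis matrices with unrestricted signs. Xu, Lin, Zhang, and Shi (2012) proved efficiency of a mixture working correlation when the data follow a Gaussian mixture model. Li (2011) and Cheng, Honda, and Li (2016) obtained efficiency by estimating the covariance nonparametrically. Young and Shah (2024) showed that under misspecification, minimizing the sandwich variance can outperform likelihood fitting by an arbitrarily large factor. The classical worst-case theory (Bloomfield and Watson 1975) covers a single working matrix, that is, $m=1$.

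In this article we ask what (1) can guarantee when its components are designed as well as possible. For common visit times and a fixed bound $\kappa>1$ on the condition number, we show that a fixed improvement on the guarantee of working independence requires exponentially many components in $J$. For within-subject estimation with $J$ fixed and $\kappa$ large, we find how many components are needed, up to a logarithm. For one coefficient we also find the limiting efficiency.

The closest lower bounds are geometric. Aubrun and Szarek (2017) showed that a polytope approximating the unit-trace nonnegative definite matrices needs exponentially many vertices, and Fawzi (2021) gave lower bounds for more general polyhedral approximations. Such results do not bound efficiency, because a working matrix far from the truth can be efficient for the covariates at hand. Theorem 2 shows that this distinction can change the required $m$ by a power of $\kappa$. We therefore analyze the inverses of mixtures directly, using a determinantal identity of Mutný, Dereziński, and Krause (2020).

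Section 2 formulates the problem. Section 3 treats many visits, and Section 4 treats few visits with an ill-conditioned covariance. Section 5 discusses the scope of the results. The Appendix contains the proofs.

## 2. GUARANTEED EFFICIENCY OF A MIXTURE

### 2.1 Model and Efficiency

Suppose that $n$ independent and identically distributed subjects follow

$$y_{ij}=\alpha(t_j)+\mathbf z_{ij}^T\boldsymbol\beta+\varepsilon_{ij},\qquad j=1,\dots,J, \tag{2}$$

where $\alpha$ is unknown and $\boldsymbol\beta\in\mathbb R^q$. The errors are independent of the covariates, with mean 0, variances $\sigma^2(t_j)$, and positive definite correlation matrix $R$. This is the model of Fan et al. (2007) with a varying intercept and common visit times.

As in their procedure, the working covariance combines the true (or consistently estimated) variances with a working correlation $V$. Let $W=V^{-1}$. Let $Z$ be the $J\times q$ matrix with rows $(\mathbf z_{1j}-E\mathbf z_{1j})^T/\sigma(t_j)$, and assume that $EZ^TZ$ is finite and nonsingular. Centering at each visit removes $\alpha$. Weighted least squares then has asymptotic covariance $A^{-1}BA^{-1}$, and the optimal value, attained at $V=R$, is $B_0^{-1}$. Here

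$$A=EZ_*^TUZ_*,\qquad B=EZ_*^TU^2Z_*,\qquad B_0=EZ_*^TZ_*,$$

with $Z_*=R^{-1/2}Z$ and $U=R^{1/2}WR^{1/2}$. The efficiency for the least favorable linear combination of coefficients is

$$\operatorname{eff}(V;R,Z)=\min_{x\ne0}\frac{x^TAB^{-1}Ax}{x^TB_0x}\in(0,1].$$

It is unchanged when $V$ or $R$ is multiplied by a positive number. For $q=1$ and $Q=EZ_*Z_*^T$,

$$\operatorname{eff}=\frac{(\operatorname{tr}UQ)^2}{\operatorname{tr}(U^2Q)\operatorname{tr}Q}. \tag{3}$$

Write $\operatorname{cond}$ for the ratio of the extreme eigenvalues, and set $\psi(x)=4x/(1+x)^2$. The Kantorovich inequality states that

$$\inf_Z\operatorname{eff}(V;R,Z)=\psi(\operatorname{cond}U), \tag{4}$$

where the infimum is over covariate distributions.

### 2.2 Two Ways of Choosing the Weights

For components $R_1,\dots,R_m$, let $\mathcal V$ be the set of nonsingular matrices $\sum\tau_lR_l$ with $\tau_l\ge0$. Scale invariance makes the constraint $\sum\tau_l=1$ immaterial. Define

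$$e(m)=\sup_{R_1,\dots,R_m}\ \inf_R\ \inf_Z\ \sup_{V\in\mathcal V}\operatorname{eff},\qquad e_0(m)=\sup_{R_1,\dots,R_m}\ \inf_R\ \sup_{V\in\mathcal V}\ \inf_Z\operatorname{eff}.$$

The components are correlation matrices with $\mathcal V$ nonempty, and $R$ ranges over correlation matrices with $\operatorname{cond}R\le\kappa$. Taking $R_1=I$ gives $\psi(\kappa)\le e_0(m)\le e(m)$.

In $e(m)$ the weights may depend on the covariate distribution. For $q=1$ this is exactly the population version of MGV. For general $q$, MGV maximizes the product of $q$ relative eigenvalues in $(0,1]$, the smallest of which is eff. Its efficiency is therefore bounded away from 0 exactly when $\sup_V\operatorname{eff}$ is.

In $e_0(m)$ the weights may depend only on $R$. The population QL criterion, $\log|V|+\operatorname{tr}(V^{-1}R)$, does not involve $Z$. Thus $e_0(m)$ bounds the guarantee of QL from above.

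## 3. MANY VISITS PER SUBJECT

**Theorem 1.** Consider model (2) with $J\ge2$, $q\ge1$, and $\kappa>1$. There are universal constants $C$ and $J_0$ for which the following hold.

(a) For all $m\ge1$,

$$e(m)\le\frac{4\kappa}{(1+\kappa)^2}+C\sqrt{\frac{\log(2m)}{J}}.$$

The bound holds even if $Z$ is known to have independent standard normal entries.

(b) There is $c_\kappa>0$ such that, for $J\ge J_0$ and $J^7\le m\le \exp(J)$,

$$e_0(m)\ge\frac{4\kappa}{(1+\kappa)^2}+c_\kappa\sqrt{\frac{\log m}{J}}.$$

(c) For every $\epsilon>0$ there is $C_{\kappa,\epsilon}$ such that $e_0(m)\ge1-\epsilon$ whenever $m\ge\exp(C_{\kappa,\epsilon}J)$.

Thus for fixed $\kappa$, a family with $\exp\{o(J)\}$ components asymptotically guarantees no more than working independence, even if its weights are chosen with knowledge of $R$. Parts (a) and (b) give the exact order of the gain in the range of (b).

The obstacle is the sign constraint in (1), and it cannot be seen by counting parameters. Consider $I$ and the $J(J-1)/2$ matrices in which a single pair of visits is perfectly correlated. Every correlation matrix is an affine combination of these, so quadratically many components give efficiency 1 when negative weights are allowed.

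Part (a) extends to randomly perturbed visit times and to certain parametric components; see the remark after its proof.

## 4. FEW VISITS AND ILL-CONDITIONED COVARIANCE

### 4.1 Within-Subject Estimation

Now fix $J\ge3$, let the variance be constant, and add an unrestricted intercept for each subject to (2). Estimation then uses the $p=J-1$ changes from baseline. With $K=(-\mathbf 1,I_p)$, Section 2 applies after replacing $Z$, $R$, and $R_l$ by $KZ$, $\Sigma=KRK^T$, and $KR_lK^T$. Let $e^w(m)$ and $e_0^w(m)$ be the resulting minimax efficiencies over $\operatorname{cond}\Sigma\le\kappa$.

Every positive definite $p\times p$ matrix $\Sigma$ is a multiple of $KRK^T$ for some correlation matrix $R$. To see this, let $v$ be the diagonal of $\Sigma$, and give $(\varepsilon_1,K\boldsymbol\varepsilon)$ the covariance

$$\begin{pmatrix}1&-\eta v^T/2\\-\eta v/2&\eta\Sigma\end{pmatrix}.$$

This is positive definite for small $\eta>0$, and every $\varepsilon_j$ then has variance 1. We may therefore work with arbitrary positive definite $p\times p$ components. Theorems 2 and 3(a) consequently also describe variance-component working models for $p$ observations.

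### 4.2 Comparison of QL and MGV

**Theorem 2.** In the within-subject model, let $r=\min(q,p-1)$. There are positive constants $c$ and $C$, depending only on $p$ and $q$, such that for all $m\ge1$ and $\kappa\ge1$,

$$c\min\left[1,\frac{\{m/\log(2m)\}^{2/r}}{\kappa}\right]\le e^w(m)\le C\min\left(1,\frac{m^{2/r}}{\kappa}\right).$$

The same bounds hold for $e_0^w(m)$ with $r=p-1$, for every $q$.

For one treatment effect, MGV can keep the efficiency bounded away from 0 with order $\sqrt\kappa\log\kappa$ components, and the exponent does not depend on $J$. QL needs at least order $\kappa^{(J-2)/2}$, even with components designed for it. The saving is possible because MGV needs accurate weights in only $q$ directions and can give the others negligible weight.

### 4.3 The Limiting Efficiency

For $b>0$, define the step function

$$\Phi_p(b)=\min\left\{1,\ \min_{1\le j\le p-1}\frac1j\left\lfloor\frac{pb}{p-j+b}\right\rfloor\right\},$$

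and let $\Phi_p(b-)$ be its left limit.

**Theorem 3.** Let $q=1$, fix $J\ge3$, and let $\kappa\to\infty$ with $2\log m/\log\kappa\to b>0$.

(a) In the within-subject model,

$$\Phi_p(b-)\le\liminf e^w(m)\le\limsup e^w(m)\le\Phi_p(b).$$

In particular, $e^w(m)\to\Phi_p(b)$ for all but finitely many $b$.

(b) For $0<a<1$, both $\Phi_p(ap-)$ and $\Phi_p(ap)$ tend to $4a/(1+a)^2$ as $p\to\infty$.

(c) In model (2), without subject intercepts,

$$\limsup e(m)\le\frac1j\left\lfloor\frac{Jb}{J-j+b}\right\rfloor$$

for every $1\le j<J$ with $(J-j)(J-j+1)\ge2J$. For $b=aJ$ with $0<a<1$, the smallest of these bounds tends to $4a/(1+a)^2$ as $J\to\infty$.

The function $\Phi_p$ is 0 for $b<1$ and 1 for $b\ge p-1$. For $1<b<p-1$, MGV guarantees a positive efficiency, whereas by Theorem 2 the guarantee of QL tends to 0. Table 1 gives an example.

*Table 1. Limiting Within-Subject Guarantees for $J=7$, $q=1$, and $m=\kappa^{b/2+o(1)}$*

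| Range of $b$ | (0, 1) | (1, 1.5) | (1.5, 2) | (2, 3) | (3, 4) | (4, 5) |
|---|---|---|---|---|---|---|
| MGV | 0 | 1/3 | 1/2 | 2/3 | 3/4 | 4/5 |
| QL | 0 | 0 | 0 | 0 | 0 | 0 |

## 5. DISCUSSION

The results concern asymptotic variances, with $n\to\infty$ first. They do not include the sampling cost of fitting the weights, so the limitations they identify persist with unlimited data. They are also worst-case results. A short list of components can work well when the truth is known to be near one of them, and an unstructured covariance estimate avoids the limitations when $n$ is large enough.

Two questions remain. We have not shown that the bounds of Theorem 3(c) are attained, because without subject intercepts the unit diagonal restricts the components. We also have not determined the order of the gain in Theorem 1 when $m<J^7$.

## APPENDIX: PROOFS

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $P_N$ for the orthogonal projection onto $N$, and $\lambda_d(W)$ for the $d$th largest eigenvalue of $W$. Constants $c$ and $C$ may change between occurrences.

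### Proof of (4)

Normalize $B_0=I$, and let $u_-$ and $u_+$ be the extreme eigenvalues of $U$. Since $(U-u_-I)(u_+I-U)\succeq0$,

$$B\preceq(u_-+u_+)A-u_-u_+I\preceq\frac{(u_-+u_+)^2}{4u_-u_+}A^2.$$

This gives the lower bound in (4). By (3), it is attained when $Q$ puts masses $u_+$ and $u_-$ on eigenvectors for $u_-$ and $u_+$, respectively. For $q>1$, use independent copies of this covariate. ∎

### A Representation of Inverse Mixtures

Write each of $m$ nonnegative definite $p\times p$ components as a sum of $p$ matrices $vv^T$. Let $\mathcal N$ consist of the orthogonal complements of the spans of linearly independent subsets of these $mp$ vectors, including the empty subset. The next lemma is a form of the expectation identity of Mutný et al. (2020).

**Lemma 1.** For every $V\in\mathcal V$, the matrix $(I+V)^{-1}$ is a convex combination of $\{P_N:N\in\mathcal N\}$.

*Proof.* Absorb the weights so that $V=\sum_av_av_a^T$. Let $g_T$ be the Gram determinant of $\{v_a:a\in T\}$, with $g_\emptyset=1$, and let $N_T$ be the orthogonal complement of their span. The Cauchy–Binet formula gives $|I+V|=\sum_Tg_T$. Applying it again with an extra vector $x$ gives

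$$|I+V|\,x^T(I+V)^{-1}x=|I+V+xx^T|-|I+V|=\sum_Tg_T\,x^TP_{N_T}x.$$

Divide by $|I+V|$. ∎

### Proof of Theorem 1(a)

Fix the components, and use Lemma 1 with $p=J$. Let $h=\lfloor J/2\rfloor$ and $\rho=(\kappa-1)/(\kappa+1)$. For a Haar orthogonal $h\times h$ matrix $O$, set

$$H=\begin{pmatrix}0&O\\O^T&0\end{pmatrix},\qquad R=I+\rho H,$$

adding a zero row and column to $H$ if $J$ is odd. Then $R$ is a correlation matrix with condition number $\kappa$, and $\operatorname{tr}R^{-1}\ge(J-1)/\psi(\kappa)$.

We first bound $M=\max_{N\in\mathcal N}|\operatorname{tr}HP_N|$. Realize $O$ through the polar decomposition $\Xi=OS$ of a standard Gaussian $h\times h$ matrix. The factors are independent, and $ES=\mu I$. Hölder's inequality, with $E\operatorname{tr}S^2=h^2$ and $E\operatorname{tr}S^4\le3h^3$, gives $\mu^2\ge h/3$. By Jensen's inequality, for any fixed $G$,

$$E\exp(\operatorname{tr}O^TG)\le E\exp(\operatorname{tr}\Xi^TG/\mu)\le\exp\{3\|G\|_F^2/(2h)\}.$$

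An $h\times h$ block of a projection has squared Frobenius norm at most $h$. Hence $E\exp(t\operatorname{tr}HP_N)\le\exp(6t^2)$ for all real $t$. Also $|\mathcal N|\le\sum_{k\le J}\binom{mJ}{k}\le(3m)^J$. The sub-Gaussian maximal inequality yields

$$EM\le C\sqrt{J\log(2m)}. \tag{A.1}$$

Next we pass from $(I+V)^{-1}$ to $W$. For $w\ge0$ and $s>1$, clearing denominators verifies that

$$w=\frac{(s+1)^2}{s-1}\,\frac{w}{w+s}-\frac4{s-1}\,\frac w{w+1}+\frac{w(w-1)^2}{(w+1)(w+s)}. \tag{A.2}$$

The last term lies between 0 and $(w-1)^2/s$. Because $W(W+sI)^{-1}=(I+sV)^{-1}$ and $\mathcal V$ is a cone, Lemma 1 applies to both of the other terms. Taking $s=\kappa+1$ gives, for all $V\in\mathcal V$,

$$|\operatorname{tr}HW|\le13\kappa M+\|W-I\|_F^2/(\kappa+1).$$

Now $\operatorname{tr}H=0$, $R\succeq(1-\rho)I$, and $2\rho/(\kappa+1)\le1-\rho$. Therefore

$$2\operatorname{tr}W-\operatorname{tr}W^2R=J-\operatorname{tr}\{(W-I)^2R\}-2\rho\operatorname{tr}HW\le J+26\kappa M.$$

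Maximizing the left side over positive multiples of $W$ gives $(\operatorname{tr}W)^2/\operatorname{tr}(W^2R)$. For standard normal $Z$ and any $q$, it follows that

$$\operatorname{eff}=\frac{(\operatorname{tr}W)^2}{\operatorname{tr}(W^2R)\operatorname{tr}R^{-1}}\le\psi(\kappa)\frac{J+26\kappa M}{J-1}\le\psi(\kappa)+\frac{1+104M}{J-1}.$$

By (A.1), the asserted bound holds for the average of $\sup_V\operatorname{eff}$ over $O$, and hence for some $O$. ∎

*Remark.* Suppose that each subject has one visit at a random time in each of $J$ disjoint windows, and that the components are arbitrary correlation functions of time. Let the true correlation depend only on the windows, through the same random $R$, and take $Z$ independent of the times. The sandwich matrices $A$ and $B$ now average over the times. By the Cauchy–Schwarz inequality, the resulting efficiency is at most the average conditional efficiency. The distribution of $R$ does not depend on the components, so Fubini's theorem gives the same bound.

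Suppose instead that the mixture has an additional parametric component $R_0(\theta)$. Assume that for each $\theta$, $R'\preceq R_0(\theta)\preceq(1+1/J)R'$ for one of $m'$ fixed nonnegative definite matrices $R'$. Substituting $R'$ changes $(I+V)^{-1}$ by a nonnegative definite matrix of trace at most 1. The proof then applies with $M+1$ in place of $M$, and gives the bound with $m+m'$ in place of $m$.

### Proof of Theorem 1(b)

The construction combines Gaussian sign rounding (Goemans and Williamson 1995) with a random $\epsilon$-net argument (Haussler and Welzl 1987). Let $\mathcal B$ be the set of symmetric matrices with zero diagonal and operator norm at most 1. Let $J^{-1/2}\le\delta\le1/10$. We claim that if $m>J^6\exp(C\delta^2J)$, there are $s_1,\dots,s_m\in\{-1,1\}^J$ with

$$I+\delta\mathcal B\subset\operatorname{conv}\{s_ls_l^T:l\le m\}. \tag{A.3}$$

Take a nonzero symmetric $G$ with zero diagonal. Let $\mu=\max_{X\in\mathcal B}\operatorname{tr}GX>0$ be attained at $X$, and put $Y_{jk}=\sin(\pi\delta X_{jk})$. The operator norm is submultiplicative for entrywise products, so $\|Y\|\le\sinh(\pi\delta)<1/2$.

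Let $s$ be the sign vector of a $N(0,I+Y)$ variable. The arcsine formula gives $Ess^T=I+2\delta X$, so $Es^TGs=2\delta\mu$. Moreover, $s^TGs=\operatorname{tr}G(ss^T-I)\le J\mu$. Hence $P(s^TGs>\delta\mu)\ge\delta/J$.

The likelihood ratio of $N(0,I+Y)$ to $N(0,I)$ has second moment $|I-Y^2|^{-1/2}\le\exp(C\delta^2J)$. By the Cauchy–Schwarz inequality, the same event has probability at least

$$\pi_0=J^{-3}\exp(-C\delta^2J)$$

under uniform signs.

These events are half-spaces in the off-diagonal entries of $ss^T$. By Sauer's lemma there are at most $(2^J+1)^{J^2}\le\exp(J^3)$ distinct ones. Thus $m>J^3/\pi_0$ independent uniform sign vectors meet all of them with positive probability. For such a choice, $\max_ls_l^TGs_l\ge\delta\max_{X\in\mathcal B}\operatorname{tr}GX$ for every $G$. The separating hyperplane theorem gives (A.3).

Take $\delta=c(\log m/J)^{1/2}$ with $c$ a small universal constant. The conditions of the claim hold when $J\ge J_0$ and $J^7\le m\le\exp(J)$. Since $\|R-I\|\le\kappa$, the matrix $V=(1-t)I+tR$ with $t=\delta/\kappa$ is a mixture. Let $u\le1\le v$ be the extreme eigenvalues of $R$, and put $x=v/u$. Because $1-t+tv\le v$,

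$$\operatorname{cond}U=x\left\{1-\frac{t(v-u)}{1-t+tv}\right\}\le x-t(x-1)\le\kappa-t(\kappa-1).$$

The result follows from (4), since $-\psi'$ is bounded away from 0 on $[(\kappa+1)/2,\kappa]$. ∎

### Proof of Theorem 1(c)

We discretize the rank-$k$ rounding of Briët, de Oliveira Filho, and Vallentin (2010). Fix $0<\eta<1$. Let $\varphi(g)$ be the nearest point to $g/\|g\|$ in a finite symmetric net of the unit sphere of $\mathbb R^k$. Choose $k$ and the net, depending only on $\eta$, so that $E\|\varphi(g)-g/\sqrt k\|^2\le\eta$ for $g\sim N(0,I_k)$.

Let $g_1,\dots,g_J$ be the rows of a matrix with $k$ independent $N(0,R)$ columns. The Gram matrix of the $\varphi(g_j)$ is a correlation matrix. It belongs to a list of at most $\exp(C_\eta J)$ matrices that does not depend on $R$, so its expectation $V$ is a mixture from this list.

The Hermite expansion of $\varphi$ gives $V=\sum_{l\ge1}a_lR^{\circ l}$, where $\circ$ denotes entrywise powers, $a_l\ge0$, and $\sum a_l=1$. Here $1-a_1$ is the squared $L^2$ distance from $\varphi$ to the linear maps, so it is at most $\eta$. The Schur product theorem gives $0\preceq R^{\circ l}\preceq\|R\|I\preceq\kappa R$. Thus

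$$(1-\eta)R\preceq V\preceq(1+\kappa\eta)R.$$

Apply (4) with $\eta$ small. ∎

### Two Lemmas for Fixed Dimension

The first lemma shows that no inverse mixture can be large in $d$ directions while nearly vanishing on a typical subspace.

**Lemma 2.** Let $k,d\ge1$, $k+d\le p$, and $0<\zeta<1$. There is $c=c(p,\zeta)>0$ with the following property. For any $m$ nonnegative definite components, all $k$-dimensional subspaces $L$ outside a set of Haar probability at most $\zeta$ satisfy

$$\operatorname{tr}(P_LW)\ge c\,m^{-2(p-d)/(kd)}\lambda_d(W)\qquad\text{for all }V\in\mathcal V.$$

*Proof.* Scale so that $\lambda_d(W)=2p$. Then $\operatorname{tr}(I+V)^{-1}\ge d-1/2$. In Lemma 1, the subspaces of dimension at least $d$ must therefore carry weight at least $1/(2p)$. Since $W\succeq(I+V)^{-1}$,

$$\operatorname{tr}(P_LW)\ge\frac1{2p}\min_{N\in\mathcal N,\ \dim N\ge d}\|P_NP_L\|_F^2.$$

There are at most $(mp+1)^{p-d}$ such subspaces. Choose a $d$-dimensional subspace $N'$ in each.

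Realize $L$ as the column space of a standard Gaussian $p\times k$ matrix $\Xi$. Because $\|\Xi\|$ is independent of $L$,

$$P(\|P_{N'}P_L\|_F\le\delta)\,P(\|\Xi\|\le1)\le P(\|P_{N'}\Xi\|_F\le\delta)\le C\delta^{kd}.$$

Take a union bound, with $\delta$ a small multiple of $m^{-(p-d)/(kd)}$. ∎

The second lemma is the matching construction. For $S\subset\{1,\dots,p\}$, put $d_j=|S\cap\{1,\dots,j\}|$. Call $S$ *$b$-admissible* if

$$d_j(p-j)\le b(p-d_j),\qquad j=1,\dots,p-1. \tag{A.4}$$

**Lemma 3.** Let $\epsilon,b>0$ and $\kappa\ge1$. There are at most $C(p,\epsilon)\kappa^{b/2}\log(2\kappa)$ positive definite components with the following property. For each $I\preceq\Sigma\preceq\kappa I$ there is an orthonormal basis $u_1,\dots,u_p$ such that, for every $b$-admissible $S$, some $V\in\mathcal V$ satisfies

$$\Big\|\Sigma^{1/2}V^{-1}\Sigma^{1/2}-\sum_{l\in S}u_lu_l^T\Big\|\le\epsilon. \tag{A.5}$$

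*Proof.* It suffices to obtain (A.5) with $C(p)\epsilon$ on the right, for all sufficiently small $\epsilon$. Draw $p$ independent groups, each of $h=\lceil\kappa^{b/2}\rceil$ independent standard Gaussian vectors. Each vector $v$ supplies a component $vv^T$.

*Step 1. A sufficient event.* Fix $\Sigma$ and $S$. By rotational invariance, take $\Sigma=\operatorname{diag}(\nu_1,\dots,\nu_p)$ with $\nu_1\le\cdots\le\nu_p$, and let the $u_l$ be the coordinate vectors.

Let $F^0$ have $l$th row $u_l^T$ for $l\in S$, and $l$th row $\{1/(l+i)\}_{i\le p}$ otherwise. All square minors of the Cauchy matrix $\{1/(l+i)\}$ are nonzero, so $F^0$ is invertible. Set

$$\delta_{li}=\begin{cases}(\nu_l/\nu_i)^{1/2},& l\in S\text{ and }i>l,\\ 1,&\text{otherwise.}\end{cases}$$

Form a matrix $M$ by taking its $l$th column from group $l$. Call $M$ *good* if $F=M^{-1}$ satisfies $|F_{li}-F^0_{li}|\le\epsilon\delta_{li}$ for all $l$ and $i$.

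For a good $M$, take $V=M\operatorname{diag}(t_l)M^T$, where $t_l=\nu_l$ for $l\in S$ and $t_l=\kappa/\epsilon$ otherwise. If $f_l^T$ are the rows of $F$, then $V^{-1}=\sum_lf_lf_l^T/t_l$. For $l\in S$, each coordinate of $\nu_l^{-1/2}\Sigma^{1/2}f_l-u_l$ is at most $\epsilon$ in absolute value. The rows outside $S$ contribute at most $C(p)\epsilon$ in norm to $\Sigma^{1/2}V^{-1}\Sigma^{1/2}$. This gives the required approximation.

Inversion is a diffeomorphism near each of the finitely many possible $F^0$. Hence the probability that a specified $M$ is good satisfies

$$\pi_*\ge c\prod_{l,i}\delta_{li}. \tag{A.6}$$

From here on, constants depend only on $p$ and $\epsilon$.

*Step 2. Overlapping choices.* Condition on a good $M$. Let $M'$ share exactly the columns indexed by $T$, and put $F'=M'^{-1}$. Then $F'M=I+\Delta$, where the columns of $\Delta$ in $T$ vanish. Thus $F'-F=\Delta F$. If $M'$ is good,

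$$\Big|\sum_{k\notin T}\Delta_{lk}F_{ki}\Big|\le2\epsilon\delta_{li}\qquad\text{for all }l,i. \tag{A.7}$$

On the set (A.7), $\|\Delta\|\le1/2$ for small $\epsilon$. The free columns of $M'=M(I+\Delta)^{-1}$ are then a Lipschitz function of the free columns of $\Delta$, with a bounded constant. Since the Gaussian density is bounded, the conditional probability that $M'$ is good is at most $C$ times the volume of (A.7).

Let $G$ consist of the $|T|$ smallest elements of $S^c\cup T$, so that $G^c\supset S\setminus T$. Consider the minor of $F^0$ with rows $T^c$ and columns $G^c$. Expanding along the rows in $S\setminus T$ leaves a Cauchy minor or an empty one, so it is nonzero. For small $\epsilon$, the same minor of $F$ is bounded away from 0. Using only the constraints with $i\in G^c$ in each row of (A.7), and then (A.6), we obtain

$$P(M'\text{ good}\mid M)\le C\prod_l\prod_{i\notin G}\delta_{li}\le C\pi_*\prod_{l\in S}\prod_{i\in G}\delta_{li}^{-1}.$$

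Let $n_j=|G\cap\{j+1,\dots,p\}|$. If $n_j>0$, then $G$ contains all $j-d_j$ elements of $S^c\cap\{1,\dots,j\}$. Also $n_j\le p-j$. Therefore

$$\frac{n_j}{|T|}\le\frac{n_j}{n_j+j-d_j}\le\frac{p-j}{p-d_j}.$$

By (A.4), $d_jn_j\le b|T|$, which also holds trivially when $n_j=0$. Consequently

$$\prod_{l\in S}\prod_{i\in G}\delta_{li}^{-1}=\prod_{j=1}^{p-1}\left(\frac{\nu_{j+1}}{\nu_j}\right)^{d_jn_j/2}\le\kappa^{b|T|/2}\le h^{|T|}.$$

*Step 3. Second moment.* The number $X$ of good choices has $EX=h^p\pi_*$ and

$$EX^2\le h^p\pi_*\sum_Th^{p-|T|}\,C\pi_*h^{|T|}\le C(EX)^2.$$

Thus $P(X>0)\ge c$, uniformly in $\Sigma$, $S$, $b$, and $\kappa$.

*Step 4. Uniformity.* The set $I\preceq\Sigma\preceq\kappa I$ has an operator norm $\epsilon$-net of size at most $(C\kappa)^{p^2}$. Pool $C\log(2\kappa)$ independent copies of the construction. With positive probability, every pair of a net point and an admissible set has a good choice. Fix such an outcome.

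If $\Sigma'$ is a net point within $\epsilon$ of $\Sigma$, then $\|\Sigma^{1/2}\Sigma'^{-1/2}-I\|\le\epsilon/2$, because both matrices dominate $I$. The basis and mixtures for $\Sigma'$ therefore serve for $\Sigma$. Finally, add a sufficiently small multiple of $I$ to every component. Only finitely many mixtures are used, so the approximation persists by continuity. ∎

### Proof of Theorem 2

*Upper bounds.* Fix the components and put $\eta=m^{2/r}/\kappa$. Choose $L$ from Lemma 2 with $k=p-r$ and $d=r$, and let $\Sigma=\kappa P_L+P_{L^\perp}$. Since $\operatorname{tr}U\ge\kappa\operatorname{tr}(P_LW)$, we have $\lambda_r(W)\le C\eta\operatorname{tr}U$. Let the columns of $G$ be an orthonormal basis of $L^\perp$. Then $G^TUG=G^TWG$, and interlacing gives

$$\lambda_{\min}(G^TUG)\le C\eta\operatorname{tr}U\qquad\text{for all }V\in\mathcal V. \tag{A.8}$$

For $e^w$, take $Z_*=\xi(G,0)+\sqrt\eta\,\Xi$. Here $G$ is padded with zeros to $q$ columns, and the scalar $\xi$ and the entries of $\Xi$ are independent standard normal variables. Then

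$$A=\operatorname{diag}(G^TUG,0)+\eta(\operatorname{tr}U)I,\qquad B\succeq\eta(\operatorname{tr}U^2)I,\qquad B_0\succeq\operatorname{diag}(I_r,0).$$

Evaluate the ratio defining eff at a unit eigenvector for the eigenvalue in (A.8), padded with zeros. This gives

$$\operatorname{eff}\le\frac{(C\eta\operatorname{tr}U)^2}{\eta\operatorname{tr}U^2}\le C\eta.$$

For $e_0^w$, use (A.8) with $r=p-1$. It implies $\operatorname{cond}U\ge c/\eta$, and (4) gives the bound.

*Lower bounds.* First suppose that $m\ge C\kappa^{r/2}\log(2\kappa)$. Scale so that $I\preceq\Sigma\preceq\kappa I$, and apply Lemma 3 with $b=r$.

If $r=p-1$, then $S=\{1,\dots,p\}$ is admissible. With $\epsilon=1/2$, (A.5) and (4) give efficiency at least $3/4$, simultaneously for all $Z$.

If $r=q<p-1$, every set with at most $q$ elements is admissible, because $d_j\le\min(q,j)$. Normalize $B_0=I$. The matrices $\Gamma_l=EZ_*^Tu_lu_l^TZ_*$ sum to $I$. Split each into $q$ nonnegative definite terms of rank at most 1. By Cauchy–Binet, some $q$ of these $pq$ terms have a sum with determinant at least $c_0=1/\binom{pq}{q}$. This sum is at most $I$, so its smallest eigenvalue is at least $c_0$.

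Hence some $S$ with $|S|\le q$ has $\sum_{l\in S}\Gamma_l\succeq c_0I$. With $\epsilon=c_0/2$, (A.5) gives $A\succeq c_0I/2$ and $B\preceq4I$. The efficiency is at least $c_0^2/16$.

For general $m$, put $\kappa'=\min[\kappa,c\{m/\log(2m)\}^{2/r}]$ with $c$ small. If $\kappa'<1$, the single component $I_p$ guarantees $\psi(\kappa)\ge1/\kappa$, which suffices. Otherwise $m\ge C\kappa'^{\,r/2}\log(2\kappa')$. Raise the eigenvalues of $\Sigma$ that are below $\kappa/\kappa'$ to that value. The result $\Sigma'$ satisfies

$$\operatorname{cond}\Sigma'\le\kappa',\qquad\Sigma\preceq\Sigma'\preceq(\kappa/\kappa')\Sigma.$$

Use the mixture just constructed for $\Sigma'$. Passing back to $\Sigma$ leaves $A$ unchanged, decreases $B$, and increases $B_0$ by a factor of at most $\kappa/\kappa'$. The efficiency is thus at least $c\kappa'/\kappa$. ∎

### Proof of Theorem 3

Write $D_j(b)=\lfloor pb/(p-j+b)\rfloor$. Condition (A.4) is equivalent to $d_j\le D_j(b)$ for all $j<p$.

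*Lower bound in (a).* Fix $0<b'<b$ and $\epsilon>0$, and put $\phi=\Phi_p(b')$. For large $\kappa$, the construction of Lemma 3 for $b'$ uses at most $m$ components. Choose $S$ by systematic sampling: for $\omega$ uniform on $[0,1)$, let

$$S=\{l\le p:\lfloor\phi l+\omega\rfloor>\lfloor\phi(l-1)+\omega\rfloor\}.$$

Each index is included with probability $\phi$. Since $\phi j\le D_j(b')$, we have $d_j=\lfloor\phi j+\omega\rfloor\le D_j(b')$. Every realization is therefore admissible.

Normalize $\operatorname{tr}Q=1$. Some realization has $\sum_{l\in S}u_l^TQu_l\ge\phi$. For its mixture, (3) and (A.5) give

$$\operatorname{eff}\ge2\operatorname{tr}UQ-\operatorname{tr}U^2Q\ge\phi-C\epsilon.$$

Let $\epsilon\downarrow0$ and $b'\uparrow b$.

*Upper bound in (a).* Fix $j$ with $D_j(b)<j$; if there is none, the bound is trivial. Set $k=p-j$ and $d=D_j(b)+1$. Then $kd>b(p-d)$, so

$$\gamma=m^{2(p-d)/(kd)}/\kappa\longrightarrow0.$$

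For any components, choose $L$ from Lemma 2 and put $\Sigma=\kappa P_L+P_{L^\perp}$. Every mixture then has $\lambda_d(W)\le C\gamma\operatorname{tr}U$.

Take $Z_*$ Gaussian with covariance $Q=P_{L^\perp}+\gamma I$, and scale the mixture so that $\operatorname{tr}U^2Q=1$. Let the columns of $G$ be an orthonormal basis of $L^\perp$. Then $\|G^TUG\|_F\le1$ and $\operatorname{tr}U\le\sqrt{p/\gamma}$.

The $d-1$ largest eigenvalues of $G^TUG=G^TWG$ sum to at most $\sqrt{d-1}$. By interlacing, each of the others is at most $\lambda_d(W)$. Thus

$$\operatorname{tr}UQ\le\sqrt{d-1}+p\lambda_d(W)+\gamma\operatorname{tr}U\le\sqrt{D_j(b)}+C\sqrt\gamma.$$

Since $\operatorname{tr}Q\ge j$, (3) gives $\operatorname{eff}\le D_j(b)/j+o(1)$, uniformly over components and weights.

*Proof of (b).* For $b=ap$, the numbers $pb/(p-j+b)$ are at least $ap/(1+a)$. Taking the floor, or its left limit, changes them by a relative amount $O(1/p)$, uniformly in $j$. With $x=j/p$,

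$$\frac{D_j(ap)}j=\frac{a}{x(1+a-x)}\{1+O(1/p)\}.$$

The leading term is minimized at $x=(1+a)/2$, where it equals $4a/(1+a)^2<1$.

*Proof of (c).* The upper bound in (a) used only that $\Sigma$ acts as the identity on $L^\perp$ and that $\Sigma\succeq c\kappa P_L$. We apply it with $p=J$ and $k=J-j$, after arranging that $\Sigma$ is a multiple of a correlation matrix.

Let $u_1,\dots,u_k$ be the coordinate vectors of $\mathbb R^k$. Since $k\le J\le k(k+1)/2$, there is a $J\times k$ matrix $X$ whose rows are all of the $u_a$ together with distinct vectors $(u_a+u_{a'})/\sqrt2$, $a<a'$. The outer products of these rows are linearly independent. The map $\Gamma\mapsto\operatorname{diag}(X\Gamma X^T)$ on symmetric matrices is therefore onto, and it sends $I$ to $\mathbf 1$.

It follows that for every $X'$ near $X$, there is a symmetric $\Gamma$ with $\|\Gamma-I\|\le1/2$ for which $R^\circ=X'\Gamma X'^T$ is a correlation matrix. Its $k$ nonzero eigenvalues are bounded below by a constant depending only on $J$. The column spaces $L$ of these $X'$ form a fixed nonempty open set of subspaces. Taking $\zeta$ smaller than its Haar probability, we can choose such an $L$ satisfying Lemma 2.

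For $\kappa>2J$, let $t=J/\kappa$ and $R=(1-t)R^\circ+tI$. This is a correlation matrix with condition number at most $J/t=\kappa$, and $\Sigma=R/t$ has the two required properties. This proves the bound. The last assertion follows from the calculation in (b), because $j=\lfloor(1+a)J/2\rfloor$ is permitted for large $J$. ∎
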